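# A Short Proof of a Corrected Decentralized Control Theorem for Discrete-time Mean-Field Systems with Delayed Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the finite horizon linear quadratic (LQ) problem of Qi, Liu, Zhang and Lv, in which a discrete-time mean-field system is driven by controllers with information delays $0,1,\dots,h$. Their main theorem gives a solvability criterion, the optimal control, the optimal cost and the costate. Two scalar examples show that the printed statement needs repair: some coefficients are incorrect for $h\ge2$, and the effect of the prescribed initial controls is missing for $h\ge1$. We prove all four conclusions in corrected form, under the original definiteness assumptions, for every $h$ and every horizon. The state and the controls are split into differences of successive conditional expectations, after which one completion of squares solves the problem. The resulting Riccati equations are symmetric, and the matrices in the solvability criterion are always positive definite.

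## 1. Introduction

In a mean-field LQ problem, the expectations of the state and the control enter the dynamics and the cost. With one fully informed controller, the problem is solved by two Riccati equations, one for the mean and one for the deviation from it. See Yong [2] for continuous time and Elliott, Li and Ni [3] for discrete time.

When the noise is multiplicative, a delay in the controller's information changes the optimal gains. A single delayed controller was treated in [4, 5] through coupled Riccati-like equations. Several controllers with different delays were studied by Qi, Xie and Zhang [6], who obtained a nonsymmetric Riccati equation, and by Wang, Zhang, Li and Fu [7], who used an orthogonal decomposition and reorganization technique.

Qi, Liu, Zhang and Lv [1] combined several delays with mean-field terms. They first use the maximum principle to obtain mean-field forward and backward stochastic difference equations (MF-FBSDEs). They then decouple these by an induction over time, inside which a second induction eliminates the controllers one by one. Each elimination is carried out for the mean and again for the control itself.

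In this paper every variable is split according to which controllers know it. This gives $h+2$ orthogonal layers, the last of which is the mean. The information constraint then says only that controller $i$ is absent from the layers $j<i$. A square can therefore be completed in each layer separately, with no maximum principle and no successive elimination.

The closest method is that of Lamperski and Doyle [8] and Lamperski and Lessard [9]. The idea of sorting the state by who knows it, with one Riccati recursion for each part, is theirs. In [9] the noise is additive and Gaussian, optimal policies are known in advance to be linear, and the parts are independent. With multiplicative noise the parts are generally dependent, so we define them by conditional expectations and use only their orthogonality. The separation of the mean follows [2, 3], and the form of the costate is that of [1]. No result from these papers is used in the proof.

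The contributions are as follows.

1. We give a short, self-contained proof of a corrected form of [1, Theorem 1], with the same hypotheses and all four conclusions.
2. We replace the asymmetric Riccati equations by symmetric ones, and show that the invertibility condition holds automatically under these hypotheses.
3. We show that a correction is unavoidable, since each of the four conclusions fails as printed in some example. For $h=0$, and for $h=1$ after the initial time, our formulas agree with those of [1].

Section 2 states the problem, and Section 3 introduces the Riccati equations. Section 4 contains the decomposition and the main theorem. Section 5 gives the examples and Section 6 concludes. The main theorem is proved in the Appendix.

**Notations.** The superscript $T$ denotes transposition, and $\operatorname{col}(\cdot)$ stacks vectors. For a symmetric matrix, $S>0$ and $S\ge0$ mean positive definite and positive semidefinite. Equalities between random variables hold almost surely. An omitted time argument is $\tau$.

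## 2. Problem Formulation

For $0\le\tau\le\Gamma$, consider the system

$$
x(\tau+1)=\mathcal A(\tau)x(\tau)+\bar{\mathcal A}(\tau)\mathbb Ex(\tau)+\sum_{i=0}^h\big[\mathcal B_i(\tau)v_i(\tau)+\bar{\mathcal B}_i(\tau)\mathbb Ev_i(\tau)\big],\qquad x(0)=\beta, \tag{1}
$$

where $x(\tau)\in\mathbb R^n$, $v_i(\tau)\in\mathbb R^{m_i}$, and

$$
\mathcal A(\tau)=A+\omega(\tau)C,\quad \bar{\mathcal A}(\tau)=\bar A+\omega(\tau)\bar C,\quad \mathcal B_i(\tau)=B_i+\omega(\tau)D_i,\quad \bar{\mathcal B}_i(\tau)=\bar B_i+\omega(\tau)\bar D_i .
$$

The initial state $\beta$ is square integrable and may be deterministic. The scalar noises $\omega(\tau)\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $\beta$.

For $0\le i\le h$, let $\mathcal F_i(\tau)$ be the $\sigma$-algebra generated by $\beta,\omega(0),\dots,\omega(\tau-i-1)$. For $\tau\le i$ it is generated by $\beta$ alone. The only properties of the noise that we use are

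$$
\mathbb E[\omega(\tau)\mid\mathcal F_0(\tau)]=0,\qquad \mathbb E[\omega(\tau)^2\mid\mathcal F_0(\tau)]=\sigma^2. \tag{2}
$$

**Assumption 1.** Each $v_i(\tau)$ is square integrable and $\mathcal F_i(\tau)$-measurable. The initial controls $v_i(\tau)$ with $\tau<i$ are prescribed arbitrarily, and the others are free.

Such controls are called admissible. The cost is

$$
\begin{aligned}
J_\Gamma(v)={}&\sum_{\tau=0}^\Gamma\mathbb E\Big[x^TQx+(\mathbb Ex)^T\bar Q\,\mathbb Ex+\sum_{i=0}^h\big(v_i^TR_iv_i+(\mathbb Ev_i)^T\bar R_i\,\mathbb Ev_i\big)\Big]\\
&+\mathbb E\big[x^T(\Gamma+1)\Phi(\Gamma+1)x(\Gamma+1)\big]+[\mathbb Ex(\Gamma+1)]^T\bar\Phi(\Gamma+1)\mathbb Ex(\Gamma+1).
\end{aligned} \tag{3}
$$

**Assumption 2.** The weights are symmetric, with $Q\ge0$, $Q+\bar Q\ge0$, $R_i>0$, $R_i+\bar R_i>0$, $\Phi(\Gamma+1)\ge0$ and $\Phi(\Gamma+1)+\bar\Phi(\Gamma+1)\ge0$.

**Problem 1.** Minimize (3) over the admissible controls.

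The MF-FBSDEs of [1] consist of (1), the costate equation

$$
\begin{aligned}
\theta(\tau-1)&=Qx+\bar Q\,\mathbb Ex+\mathbb E[\mathcal A^T(\tau)\theta(\tau)\mid\mathcal F_0(\tau)]+\mathbb E[\bar{\mathcal A}^T(\tau)\theta(\tau)],\\
\theta(\Gamma)&=\Phi(\Gamma+1)x(\Gamma+1)+\bar\Phi(\Gamma+1)\mathbb Ex(\Gamma+1),
\end{aligned} \tag{4}
$$

and, for $0\le i\le h$ and $i\le\tau\le\Gamma$, the equilibrium condition

$$
0=R_iv_i+\bar R_i\,\mathbb Ev_i+\mathbb E[\mathcal B_i^T(\tau)\theta(\tau)\mid\mathcal F_i(\tau)]+\mathbb E[\bar{\mathcal B}_i^T(\tau)\theta(\tau)]. \tag{5}
$$

**Remark 1.** Equations (4) and (5) are not needed to solve Problem 1. We solve them because their solution is one of the conclusions of [1, Theorem 1].

## 3. Existence of the Riccati Solution

At time $\tau$ the free controls are $v_0,\dots,v_r$, where $r=\min(\tau,h)$. We append to the state the prescribed controls that have not yet acted. Let $\xi(\Gamma+1)$ be empty, and put

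$$
\xi(\tau)=\operatorname{col}\big(v_{r+1}(\tau),\dots,v_h(\tau),\xi(\tau+1)\big),\qquad z=\operatorname{col}(x,\xi),\qquad y=\operatorname{col}(z,v_0,\dots,v_r).
$$

Thus $z(0)$ is given, and **$z(\tau)=x(\tau)$ whenever $\tau\ge h$** or $\tau=\Gamma+1$. Define the matrices, which depend on $\tau$,

$$
\mathbf A=\begin{bmatrix}A&B_{r+1}\cdots B_h&0&B_0\cdots B_r\\0&0&I&0\end{bmatrix},\qquad
\mathbf C=\begin{bmatrix}C&D_{r+1}\cdots D_h&0&D_0\cdots D_r\\0&0&0&0\end{bmatrix},
$$

and $\mathbf W=\operatorname{diag}(Q,0,R_0,\dots,R_r)$, whose zero block belongs to $\xi$. Define $\bar{\mathbf A},\bar{\mathbf C},\bar{\mathbf W}$ in the same way from the barred data, with $I$ replaced by $0$. The dynamics and the running cost become

$$
z(\tau+1)=(\mathbf A+\omega\mathbf C)y+(\bar{\mathbf A}+\omega\bar{\mathbf C})\mathbb Ey,\qquad
\ell(\tau)=\mathbb E[y^T\mathbf Wy]+(\mathbb Ey)^T\bar{\mathbf W}\,\mathbb Ey . \tag{6}
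$$

The cost $J_\Gamma(v)$ is the sum of $\ell(0),\dots,\ell(\Gamma)$, the terminal cost, and the constant

$$
J_{\rm in}=\sum_{\tau=0}^\Gamma\ \sum_{\tau<i\le h}\big(\mathbb E[v_i^TR_iv_i]+(\mathbb Ev_i)^T\bar R_i\,\mathbb Ev_i\big).
$$

For $0\le j\le h$, let $\mathbf A_j$ and $\mathbf C_j$ be $\mathbf A$ and $\mathbf C$ without the columns of the free controls $v_i$ with $i>j$. Let $\mathbf W_j$ be $\mathbf W$ without the corresponding rows and columns. Put

$$
\mathbf A_{h+1}=\mathbf A+\bar{\mathbf A},\qquad \mathbf C_{h+1}=\mathbf C+\bar{\mathbf C},\qquad \mathbf W_{h+1}=\mathbf W+\bar{\mathbf W}.
$$

Finally, let $j^+=\min(j+1,h)$ for $j\le h$, and let $(h+1)^+=h+1$.

For $0\le j\le h+1$, the Riccati equations are

$$
N_j=\mathbf W_j+\mathbf A_j^TP_{j^+}(\tau+1)\mathbf A_j+\sigma^2\mathbf C_j^TP_0(\tau+1)\mathbf C_j=:\begin{bmatrix}X_j&M_j^T\\M_j&H_j\end{bmatrix}, \tag{7}
$$

$$
K_j=H_j^{-1}M_j,\qquad P_j(\tau)=X_j-M_j^TK_j . \tag{8}
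$$

In (7), $X_j$ belongs to $z$ and $H_j$ to the free controls. The terminal values are $P_j(\Gamma+1)=\Phi(\Gamma+1)$ for $j\le h$, and $P_{h+1}(\Gamma+1)=\Phi(\Gamma+1)+\bar\Phi(\Gamma+1)$. We write $K_{i,j}$ for the block row of $K_j$ that belongs to $v_i$.

**Lemma 1.** *Under Assumption 2, the recursion (7)–(8) is well defined, with $H_j(\tau)>0$ and $P_j(\tau)\ge0$.*

*Proof.* The terminal values are positive semidefinite. If all $P_k(\tau+1)\ge0$, then $N_j\ge\mathbf W_j\ge0$. The control block of $\mathbf W_j$ is positive definite, so $H_j>0$. The matrix $P_j(\tau)$ is a Schur complement of $N_j\ge0$, so it is symmetric and positive semidefinite. ∎

## 4. Optimal Decentralized Control

### 4.1 Orthogonal Decomposition into Layers

Let $\mathcal F_{h+1}(\tau)$ denote the trivial $\sigma$-algebra, so that $\mathcal F_0(\tau)\supset\dots\supset\mathcal F_{h+1}(\tau)$. On $L^2(\mathcal F_0(\tau))$ define

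$$
\Pi_j=\mathbb E[\,\cdot\mid\mathcal F_j(\tau)]-\mathbb E[\,\cdot\mid\mathcal F_{j+1}(\tau)]\quad(0\le j\le h),\qquad \Pi_{h+1}=\mathbb E .
$$

By the tower property, these are orthogonal projections with mutually orthogonal ranges, and $\sum_{j\ge i}\Pi_j=\mathbb E[\,\cdot\mid\mathcal F_i(\tau)]$. They act on vectors entrywise, so they commute with deterministic matrices.

We call the range $\mathcal L_j(\tau)$ of $\Pi_j$ the $j$-th layer. For $j\le h$, it consists of the $\mathcal F_j(\tau)$-measurable variables whose conditional mean given $\mathcal F_{j+1}(\tau)$ is zero. The last layer consists of the constants.

**Lemma 2.** *We have $\mathcal L_j(\tau)\subset\mathcal L_{j^+}(\tau+1)$ for every $j$. Moreover, $\omega(\tau)g\in\mathcal L_0(\tau+1)$ for every $g\in L^2(\mathcal F_0(\tau))$.*

*Proof.* For $k<h$ we have $\mathcal F_k(\tau)=\mathcal F_{k+1}(\tau+1)$, which gives the inclusion for $j\le h-2$. For $j\in\{h-1,h\}$, an element of $\mathcal L_j(\tau)$ is $\mathcal F_h(\tau+1)$-measurable with mean zero, so it lies in $\mathcal L_h(\tau+1)$. The case $j=h+1$ is immediate.

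The variable $\omega(\tau)g$ is $\mathcal F_0(\tau+1)$-measurable. By (2), it is square integrable and has conditional mean zero given $\mathcal F_0(\tau)\supset\mathcal F_1(\tau+1)$. ∎

For an admissible control, put

$$
z_j=\Pi_jz,\qquad u_j=\Pi_j\operatorname{col}(v_0,\dots,v_{\min(j,r)}),\qquad y_j=\operatorname{col}(z_j,u_j).
$$

Sums over $j$ without limits run from $0$ to $h+1$.

**Lemma 3.** *For every admissible control,*

$$
z(\tau+1)=\sum_j(\mathbf A_j+\omega\mathbf C_j)y_j,\qquad \ell(\tau)=\sum_j\mathbb E[y_j^T\mathbf W_jy_j]. \tag{9}
$$

*With $\delta_{k0}$ the Kronecker delta, the layers of the next state are*

$$
z_k(\tau+1)=\sum_{j:\,j^+=k}\mathbf A_jy_j+\delta_{k0}\,\omega\sum_j\mathbf C_jy_j,\qquad 0\le k\le h+1. \tag{10}
$$

*Proof.* Assumption 1 gives $\Pi_jv_i=0$ for $j<i$. Hence $\Pi_jy$ is $y_j$ followed by zeros, and $\mathbb Ey=y_{h+1}$. Substituting $y=\sum_j\Pi_jy$ in (6) and using orthogonality gives (9). By Lemma 2, $\mathbf A_jy_j$ lies in layer $j^+$ at time $\tau+1$, and $\omega\mathbf C_jy_j$ lies in layer $0$. This gives (10). ∎

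### 4.2 Solution of Problem 1 and of the MF-FBSDEs

To state the result in the form used in [1], we name some blocks of the matrices above. Let $[S]_i$ denote the block rows $0,\dots,i$ of $S$, and let $\mathbf I_i=[0,\dots,0,I_{m_i}]$. For $0\le i\le r$ and $i<j\le h$, put

$$
\begin{gathered}
\Phi=P_0,\qquad \varphi_k=P_k-P_{k-1}\quad(1\le k\le h),\qquad \bar\Phi=P_{h+1}-P_h,\\
\bar\Upsilon_i=H_i,\qquad \bar Y_{i,i}=M_i,\qquad \bar Y_{i,j}=H_i\big([K_j]_i-[K_{j-1}]_i\big),\\
\big[\,\Upsilon_i\ \ G_{i,i+1}\cdots G_{i,r}\,\big]=[H_{h+1}]_i,\qquad Y_{i,i}=[M_{h+1}]_i,\qquad Y_{i,j}=-G_{i,j}K_{j,h+1}.
\end{gathered} \tag{11}
$$

Here $\Upsilon_i$ is square, $G_{i,j}$ is the block column belonging to $v_j$, and $Y_{i,j}=0$ if $j>r$. The predictors are $\hat z_{\tau/\tau-j}=\mathbb E[z(\tau)\mid\mathcal F_j(\tau)]$ for $0\le j\le h$, and $\hat x_{\tau/\tau-j}$ is defined likewise.

**Theorem 1.** *Under Assumptions 1 and 2, with the coefficients (11), the following statements hold.*

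*(a) Problem 1 has exactly one solution, and $\Upsilon_i(\tau)>0$, $\bar\Upsilon_i(\tau)>0$ for $0\le i\le h$, $i\le\tau\le\Gamma$. In particular, unique solvability is equivalent to the invertibility of these matrices, since both always hold.*

*(b) For $i\le\tau\le\Gamma$, the optimal control is*

$$
v_i(\tau)=-\sum_{j=i}^{h+1}K_{i,j}(\tau)z_j(\tau), \tag{12}
$$

*or equivalently*

$$
v_i(\tau)=-\mathbf I_i\bar\Upsilon_i^{-1}\sum_{j=i}^h\bar Y_{i,j}\,\hat z_{\tau/\tau-j}-\sum_{j=i}^h\mathbf I_i\big[\Upsilon_i^{-1}Y_{i,j}-\bar\Upsilon_i^{-1}\bar Y_{i,j}\big]\mathbb Ez(\tau). \tag{13}
$$

*(c) The optimal cost is*

$$
J_\Gamma^*=\mathbb E\Big[z^T(0)\Big(\Phi(0)+\sum_{j=1}^h\varphi_j(0)\Big)z(0)\Big]+[\mathbb Ez(0)]^T\bar\Phi(0)\,\mathbb Ez(0)+J_{\rm in}. \tag{14}
$$

*For deterministic initial data, this equals $z^T(0)\big[\Phi(0)+\bar\Phi(0)+\sum_{j=1}^h\varphi_j(0)\big]z(0)+J_{\rm in}$.*

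*(d) The MF-FBSDEs (1), (4), (5) have exactly one solution with admissible controls. Its control is (12), and*

$$
\theta(\tau-1)=[\,I_n\ \ 0\,]\Big(\Phi(\tau)z(\tau)+\bar\Phi(\tau)\mathbb Ez(\tau)+\sum_{j=1}^h\varphi_j(\tau)\hat z_{\tau/\tau-j}\Big),\qquad 0\le\tau\le\Gamma+1. \tag{15}
$$

*For $\tau\ge h$, we have $z=x$ and the factor $[\,I_n\ \ 0\,]$ is the identity.*

*Proof.* See the Appendix. ∎

**Remark 2.** The predictors are obtained as $\hat z_{\tau/\tau-i}=\sum_{j\ge i}z_j(\tau)$. The layers are computed from (10) with $u_j=-K_jz_j$, starting from $z_{h+1}(0)=\mathbb Ez(0)$, $z_h(0)=z(0)-\mathbb Ez(0)$, and $z_j(0)=0$ for $j<h$. The layers $z_j(\tau)$ with $j\ge i$ involve only $\beta,\omega(0),\dots,\omega(\tau-i-1)$, so controller $i$ can compute them.

**Remark 3.** We compare Theorem 1 with [1, Theorem 1]. Here and in Section 5, the definitions [1, (24)] are also used for $i=0$, as that theorem requires. The equation for $\varphi_j$ in [1, (23)] is read as derived in the Appendix of [1], without the stray inner sum over $j$. There are two changes.

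1. For $\tau<h$, the vector $z$ replaces $x$, because prescribed controls that have yet to act affect the future cost.
2. For $i\le h-2$, the coefficients $\bar\Upsilon_i$ and $\bar Y_{i,j}$ are different, and for $h\ge2$ so is the Riccati recursion. For instance, $\bar\Upsilon_i$ and $\bar Y_{i,i}$ contain $P_{i^+}=\Phi+\sum_{k=1}^{\min(i+1,h)}\varphi_k$ at time $\tau+1$, whereas the sum in [1] always runs to $h$.

For $\tau\ge h$, the other coefficients are given by the expressions in [1, (24)]. For $\Upsilon_i$ and $Y_{i,j}$, this follows from $P_{h+1}=\Phi+\bar\Phi+\sum_k\varphi_k$ and (21) below. For $\bar Y_{h-1,h}$, it follows from the upper block rows of $H_hK_h=M_h$, since $H_{h-1}$ and $M_{h-1}$ are the leading blocks of $H_h$ and $M_h$.

If $h\le1$ and $\tau\ge h$, the Riccati equations agree as well. Writing $M_{i,j}$ for the block rows of $M_j$, equation (8) gives

$$
\Phi=X_0-M_0^TK_0,\qquad \bar\Phi=X_{h+1}-X_h-\sum_{i=0}^h\big(M_{i,h+1}^TK_{i,h+1}-M_{i,h}^TK_{i,h}\big),
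$$

and, for $h=1$, $\varphi_1=-\sum_{i=0}^1M_{i,1}^T\mathbf I_i\bar\Upsilon_i^{-1}\bar Y_{i,1}$. By (21), these are the equations [1, (23)].

## 5. Numerical Examples

The following examples show that the changes in Remark 3 are needed. They are not used in the proof. In both, $n=m_i=1$, $h=2$, $\sigma=1$, $Q=0$, $R_i=\Phi(\Gamma+1)=1$, and all barred data in (1) and (3) vanish.

**Example 1 (control, cost and costate).** Let $\Gamma=2$, $A=C=B_i=1$ and $D_i=0$. Let $\beta$ be deterministic, and prescribe $v_1(0)=a$ and $v_2(0)=v_2(1)=0$.

At $\tau=2$, equations (7)–(8) give $K_{i,j}=1/(j+2)$ and $P_j=1+1/(j+2)$ for $j\le2$. The values for $j=3$ equal those for $j=2$. Hence

$$
v_0(2)=-\tfrac12x(2)+\tfrac16\hat x_{2/1}+\tfrac1{12}\hat x_{2/0}.
$$

The definitions in [1] give $\bar\Upsilon_0=2$, $\bar Y_{0,0}=1$ and $\bar Y_{0,1}=\bar Y_{0,2}=-\frac14$, and therefore the control

$$
-\tfrac12x(2)+\tfrac18\hat x_{2/1}+\tfrac18\hat x_{2/0}.
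$$

The two expressions differ by $\frac1{24}z_1(2)$. On the optimal trajectory, $x(1)-\mathbb Ex(1)=\beta\omega(0)$ and the $x$-entry of $K_0(1)$ is $\frac47$, so $z_1(2)=\frac37\beta\omega(0)$. The printed control is thus not optimal when $\beta\ne0$, even if $a=0$.

Next, the upper left entries of $P_0(1)$ and $P_3(1)$ are $\frac{29}{14}$ and $\frac{13}7$. One more step gives

$$
J_\Gamma^*=\tfrac{13}{20}(\beta+a)^2+\tfrac{29}{14}\beta^2+a^2,\qquad \theta(-1)=\tfrac{13}{20}(\beta+a)+\tfrac{29}{14}\beta .
$$

For $\beta=0$ and $a=1$ these equal $\frac{33}{20}$ and $\frac{13}{20}$. The printed formulas give $1$ and $0$, whatever Riccati matrices are inserted in them.

**Example 2 (solvability criterion).** Let $\Gamma=4$, $A=-C=\alpha$, $(B_0,B_1,B_2)=(0,1,1)$ and $(D_0,D_1,D_2)=(0,1,0)$. In this example only, all coefficients are those of [1, (23)–(24)], and $S=\Phi+\varphi_1+\varphi_2$.

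The first step gives $\Phi(4)=2\alpha^2$, $\varphi_1(4)=0$ and $\varphi_2(4)=-\frac35\alpha^2$. The matrices inverted at $\tau=4$ and $\tau=3$ are therefore positive definite for every $\alpha$. Hence the symmetric matrix $\bar\Upsilon_2(2)$ depends continuously on $\alpha$. At $\alpha=0$ it is the identity.

At $\alpha=5$,

$$
\bar\Upsilon_2(3)=\begin{bmatrix}1&0&0\\0&86&35\\0&35&36\end{bmatrix},\qquad
\bar Y_{2,2}(3)=\begin{bmatrix}0\\-75\\175\end{bmatrix},\qquad
\begin{bmatrix}0\\k_1\\k_2\end{bmatrix}:=\bar\Upsilon_2^{-1}(3)\bar Y_{2,2}(3)=\frac1{1871}\begin{bmatrix}0\\-8825\\17675\end{bmatrix}.
$$

Adding the equations for $\Phi(3)$, $\varphi_1(3)$ and $\varphi_2(3)$ gives

$$
S(3)=25\,[S(4)+\Phi(4)]-(-75k_1+175k_2)-5\varphi_2(4)k_1=-\tfrac{441000}{1871}.
$$

So the last diagonal entry $1+S(3)$ of $\bar\Upsilon_2(2)$ is negative. The smallest eigenvalue of $\bar\Upsilon_2(2)$ must then vanish at some $\alpha\in(0,5)$. For that $\alpha$ the printed matrix is singular, although Problem 1 is uniquely solvable by Theorem 1.

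## 6. Conclusion

Under the definiteness assumptions of [1], the finite horizon problem with delays $0,\dots,h$ is solved by one completion of squares over $h+2$ orthogonal layers. This gives the solvability, the optimal control, the optimal cost and the costate in corrected form, for arbitrary prescribed initial controls. The Riccati matrices are symmetric and positive semidefinite, and the noise enters only through its first two conditional moments.

## Appendix: Proof of Theorem 1

Fix an admissible control and put

$$
\lambda(\tau)=\sum_jP_j(\tau)z_j(\tau),\qquad e_j=u_j+K_jz_j .
$$

By (7) and (8),

$$
N_jy_j=\operatorname{col}\big(P_jz_j+M_j^Te_j,\ H_je_j\big),\qquad y_j^TN_jy_j=z_j^TP_jz_j+e_j^TH_je_j . \tag{16}
$$

By (10),

$$
\lambda(\tau+1)=\sum_j\big[P_{j^+}(\tau+1)\mathbf A_j+\omega P_0(\tau+1)\mathbf C_j\big]y_j . \tag{17}
$$

The terminal values of the $P_j$ give $\lambda(\Gamma+1)=\theta(\Gamma)$. In particular, $\mathbb E[z^T(\Gamma+1)\lambda(\Gamma+1)]$ is the terminal cost.

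**Step 1: optimal control and cost.** Take the expected inner product of (17) with the first equation in (9). By (2), the terms linear in $\omega$ vanish and $\omega^2$ may be replaced by $\sigma^2$. Products of different layers then vanish by orthogonality. With (7) and (16), this gives

$$
\ell(\tau)+\mathbb E[z^T(\tau+1)\lambda(\tau+1)]=\sum_j\mathbb E[y_j^TN_jy_j]=\mathbb E[z^T(\tau)\lambda(\tau)]+\sum_j\mathbb E[e_j^TH_je_j].
$$

Summing over $\tau$, we obtain

$$
J_\Gamma(v)=J_{\rm in}+\mathbb E[z^T(0)\lambda(0)]+\sum_{\tau=0}^\Gamma\sum_j\mathbb E\big[e_j^T(\tau)H_j(\tau)e_j(\tau)\big]. \tag{18}
$$

The first two terms do not depend on the free controls. By Lemma 1, the last term is nonnegative and vanishes exactly when every $e_j(\tau)$ is zero. Since $v_i=\sum_{j\ge i}\Pi_jv_i$, this condition is (12).

Equations (1) and (12) determine exactly one control by forward recursion. It is admissible, because $z_j(\tau)$ is square integrable and $\mathcal F_i(\tau)$-measurable for $j\ge i$. It is therefore the unique minimizer, and $J_\Gamma^*=J_{\rm in}+\mathbb E[z^T(0)\lambda(0)]$.

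Finally, $\bar\Upsilon_i=H_i>0$, and $\Upsilon_i$ is a principal submatrix of $H_{h+1}>0$. This proves (a) and (12).

**Step 2: the costate.** For an arbitrary admissible control, define

$$
\Lambda=\mathbf Wy+\bar{\mathbf W}\,\mathbb Ey+\mathbb E\big[(\mathbf A+\omega\mathbf C)^T\lambda(\tau+1)\mid\mathcal F_0(\tau)\big]+\mathbb E\big[(\bar{\mathbf A}+\omega\bar{\mathbf C})^T\lambda(\tau+1)\big],
$$

and partition it like $y$, as $\operatorname{col}(\Lambda_z,\Lambda_0,\dots,\Lambda_r)$. By (2) and (17), its third term is

$$
\sum_j\big[\mathbf A^TP_{j^+}(\tau+1)\mathbf A_j+\sigma^2\mathbf C^TP_0(\tau+1)\mathbf C_j\big]y_j .
$$

Its fourth term is the summand $j=h+1$ of this sum, with $\bar{\mathbf A}^T,\bar{\mathbf C}^T$ in place of $\mathbf A^T,\mathbf C^T$. Hence

$$
\Pi_j\operatorname{col}(\Lambda_z,\Lambda_0,\dots,\Lambda_{\min(j,r)})=N_jy_j,\qquad 0\le j\le h+1. \tag{19}
$$

Suppose that $\theta(\tau)=[\,I_n\ \ 0\,]\lambda(\tau+1)$, as is the case for $\tau=\Gamma$. In $\mathbf A,\mathbf C,\bar{\mathbf A},\bar{\mathbf C}$, the columns belonging to $x$ and to the free controls vanish below the first block row. So (4) and (5) read

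$$
\theta(\tau-1)=[\,I_n\ \ 0\,]\Lambda_z,\qquad 0=\mathbb E[\Lambda_i\mid\mathcal F_i(\tau)]=\sum_{j\ge i}\Pi_j\Lambda_i\quad(0\le i\le r).
$$

By orthogonality, (19) and (16), the second condition says that $H_je_j=0$ for all $j$. Thus (5) at time $\tau$ is equivalent to (12) at time $\tau$. When either holds, (19) and (16) give $\Lambda_z=\sum_jP_jz_j=\lambda(\tau)$, and so $\theta(\tau-1)=[\,I_n\ \ 0\,]\lambda(\tau)$.

By backward induction, (5) holds at all times if and only if (12) does. In that case $\theta(\tau-1)=[\,I_n\ \ 0\,]\lambda(\tau)$ for $0\le\tau\le\Gamma+1$.

**Step 3: the predictor form.** For $i\le h$ and any matrices $S_j$, the definition of $\Pi_j$ and summation by parts give

$$
\sum_{j=i}^{h+1}S_jz_j=S_i\hat z_{\tau/\tau-i}+\sum_{j=i+1}^h(S_j-S_{j-1})\hat z_{\tau/\tau-j}+(S_{h+1}-S_h)\mathbb Ez . \tag{20}
$$

With $i=0$ and $S_j=P_j$, this identifies $\lambda(\tau)$ with the expression in parentheses in (15), and (d) follows. At $\tau=0$ every predictor equals $z(0)$, so the cost found in Step 1 is (14). This proves (c).

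The definitions (11), together with the block rows $0,\dots,i$ of $H_{h+1}K_{h+1}=M_{h+1}$, give

$$
\mathbf I_i\bar\Upsilon_i^{-1}\sum_{j=i}^k\bar Y_{i,j}=K_{i,k}\quad(i\le k\le h),\qquad \mathbf I_i\Upsilon_i^{-1}\sum_{j=i}^hY_{i,j}=K_{i,h+1}. \tag{21}
$$

Hence (20) with $S_j=K_{i,j}$ turns (12) into (13), which proves (b). ∎
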